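# Where do launch trajectories end

Claude

*Autonomous unpublished manuscript*

## Abstract

A launcher upper stage in an inverse-square field must reach a given orbit with the least fuel, its thrust profile being optimized too. A Jacobi integral yields an explicit closed-loop thrust direction, valid for any profile, with coast arcs and in three dimensions. Inside an altitude corridor this law comes with two-sided bounds on the consumption. With impulses allowed, it is exactly optimal for an explicit set of planar missions. For short shallow ascents and compact families of profiles that reach the target at leading order, the global minimum is obtained to the fourth order in the flight path angle, and the best profile maximizes one cubic integral. These results correct and extend a statement of Cerf, according to which the optimal injection occurs at an apside. In the shallow planar case with a mass ratio near one, an optimal linear or two-level profile inside its bounds injects strictly after the apside, hence upwards after a perigee.

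## 1. Introduction

Sizing an upper stage engine means choosing a thrust history and a steering law together. The designer needs a simple law, a guarantee on the fuel it wastes, and a rule for selecting the thrust profile.

Primer vector theory gives necessary conditions for such problems [4-6]. Time-free impulsive transfers have been studied extensively, and their optimal impulses are often applied at the apsides [6,7]. Finite burns have been treated by expansion about a given optimal impulsive solution [8-10].

The closest work is that of Cerf, who optimizes a constant thrust level in [2] and a linear or bilevel profile in [1,3]. For planar, continuously thrusting flights, [1] states that the velocity costate has a constant modulus. It deduces an implicit closed-loop law and an injection at an apside, reached downwards in the case of a perigee. Coast arcs and three-dimensional transfers are left open there.

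This paper shows that the constant modulus property cannot hold and that the apside rule is false. It proves the following results in their place.

- An explicit law has a guaranteed global performance among trajectories staying in an altitude corridor. The thrust profile is arbitrary, and coast arcs and out-of-plane motion are allowed (Result 1).
- For short shallow ascents, possibly with coast arcs and a small plane change, the minimum over a compact family of profiles is found to the fourth order, provided the family reaches the target at leading order. The optimal steering, profile and injection point are identified in the limit (Result 2).
- For shallow planar ascents with a mass ratio near one, optimal linear or bilevel profiles inside their bounds end strictly after the apside. At any mass ratio, a limiting injection at the apside with such a linear profile requires exceptional data (Result 3).

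The law is a modification of Cerf's, and Result 2 justifies his law as an approximation. Bounding a cost by a verification function is classical [11], and Sweetser [12] used the Jacobi constant in this way for Earth-Moon transfers. The weak influence of the thrust level when the thrust turns at the orbital rate is already visible in Robbins' loss formula [8].

The theory is developed in §2, and two examples follow in §3.

## 2. Theoretical Analysis

The problem is stated and the argument of [1] is examined first. The thrust direction, the thrust profile and the injection point are then treated in turn.

### 2.1 Optimal Control Problem

With a thrust $T\ge0$ along the unit vector $\vec u$ and an exhaust velocity $v_e$, the motion obeys

$$\dot{\vec r}=\vec v,\qquad \dot{\vec v}=\vec g+a\vec u,\qquad \dot m=-\frac T{v_e},\qquad \vec g=-\frac{\mu\vec r}{r^3},\qquad a=\frac Tm. \tag{1}$$

The initial state is given. The target prescribes the energy $w=v^2/2-\mu/r$ and the angular momentum $\vec h=\vec r\times\vec v$. The line of apsides and the final date $t_f$ are free. The Optimal Control Problem (OCP) is to minimize

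$$J=\int_0^{t_f}a\,dt=v_e\ln\frac{m_0}{m_f}. \tag{2}$$

In [1] the motion is planar and $T>0$. The thrust is either linear, $T=T_1+T_2t$, or bilevel, with levels $T_1,T_2$ and a switching date. Stationarity in $T_1,T_2$ shows that the product of the mass and its costate is the same at both ends of the flight. Eq. (25) of [1] extends this equality to every date by taking the initial date as arbitrary. That step is not valid. The parameters act on the whole flight, so a final arc need not remain optimal when they are tuned for that arc alone.

The resulting property is in fact impossible. The argument uses the classical first integrals [5,6]. Let $\vec p_r,\vec p_v$ be the costates of the Pontryagin Maximum Principle (PMP), so that $\dot{\vec p}_v=-\vec p_r$ and $\vec u=\vec p_v/p_v$. Suppose that $p_v$ is a nonzero constant on a final arc, normalized to $1$.

The target is invariant under free motion and under rotations in its plane. By transversality, both

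$$H_0=\vec p_r\cdot\vec v+\vec p_v\cdot\vec g\qquad\text{and}\qquad \vec r\times\vec p_r+\vec v\times\vec p_v$$

vanish at $t_f$. The second quantity is conserved and $\dot H_0=-a\dot p_v=0$, so both vanish on the arc.

Let $\gamma$ be the flight path angle, $\theta$ the local pitch angle and $\omega$ the inertial rate of $\vec u$. These two conditions, and the projection of $\ddot{\vec p}_v=(\partial\vec g/\partial\vec r)\vec p_v$ on $\vec u$, read

$$\omega v\sin(\gamma-\theta)=g\sin\theta,\qquad v\sin(\gamma-\theta)=r\omega\sin\theta,\qquad r\omega^2=g(1-3\sin^2\theta). \tag{3}$$

They imply $\sin^3\theta=0$, and then $\dot r=0$. The radial equation gives $v^2=\mu/r$, a constant, whereas $\dot v=\pm a\ne0$. This is a contradiction.

**No extremal of the planar OCP has a constant nonzero $p_v$ on a final thrust arc.**

The obstruction is only cubic in $\theta$, which suggests that the law of [1] is nevertheless close to optimal.

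### 2.2 Thrust Direction

Choose two radii $0<r_-\le r_+$ and a fixed unit vector $\vec k$, and set

$$n^2=\frac{2\mu}{r_-r_+(r_-+r_+)},\qquad \vec P=\vec v+n\,\vec k\times\vec r,\qquad W^2=2w+2n\,\vec k\cdot\vec h+n^2(r_-^2+r_-r_++r_+^2). \tag{4}$$

Here $\vec P$ is the velocity in a frame rotating at the rate $-n$ about $\vec k$, and $W^2$ is a Jacobi integral of that frame. The initial and targeted values $W_0,W_f$ depend only on the data. Expanding $|\vec P|^2$ and differentiating along Eq. (1) give

$$W^2=|\vec P|^2+E(r)+n^2(\vec k\cdot\vec r)^2,\qquad W\dot W=a\,\vec P\cdot\vec u, \tag{5}$$

$$E(r)=n^2(r-r_-)(r_+-r)\,\frac{r+r_-+r_+}{r}. \tag{6}$$

The closed-loop law considered in this paper is

$$\vec u=\vec P/|\vec P|. \tag{7}$$

In a planar flight with $\vec k$ normal to the plane, it gives $v\sin(\gamma-\theta)=nr\sin\theta$. Eq. (27) of [1] has $\sqrt{\mu/r}\,/\sqrt{1-3\sin^2\theta}$ in place of $nr$.

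Consider trajectories staying in the corridor $r_-\le r\le r_+$, with $r_-<r_+$. The acceleration is any integrable function $a\ge0$. Finitely many impulses may be added, each being treated as a straight segment in velocity at fixed position. In the corridor,

$$0\le E\le D=n^2(r_-^2+r_-r_++r_+^2)-3(\mu n)^{2/3}.$$

By Eq. (6), the maximum $D$ of $E$ is of the order of $n^2(r_+-r_-)^2$.

**Lower bound.** Eq. (5) gives $|\vec P|\le W$. Hence $\sqrt{W^2+\eta}$ grows at a rate at most $a$ for every $\eta>0$, and $J\ge W_f-W_0$.

**Upper bound.** Suppose that the law (7) is flown with $|\vec k\cdot\vec r|\le b$. Set $D_b=D+n^2b^2$ and assume $W_0^2>D_b$. Then $W$ is nondecreasing and $W\dot W=a|\vec P|\ge a\sqrt{W^2-D_b}$. Thus $\sqrt{W^2-D_b}$ grows at a rate at least $a$.

**Attainment.** Take a coplanar mission, with $\vec k$ normal to the plane and $h=\vec k\cdot\vec h$ positive at both ends. For an orbit, define

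$$\Gamma_\pm=\frac{h+nr_\pm^2}{r_\pm W},\qquad\text{so that}\qquad r_+\Gamma_+-r_-\Gamma_-=\frac{n(r_+^2-r_-^2)}{W}. \tag{8}$$

At $r=r_\pm$ we have $|\vec P|=W$ and $\dot r^2=W^2(1-\Gamma_\pm^2)$. An impulse along $\vec P$ at that radius keeps the corresponding $\Gamma_\pm$ unchanged and increases $W$ by exactly its magnitude. Assume

$$r(0)=r_-,\qquad \dot r(0)>0,\qquad \Gamma_-^0\le\Gamma_-^f,\qquad \Gamma_+^f\le\min(1,\Gamma_+^0), \tag{9}$$

and set $W_1=n(r_+^2-r_-^2)/(r_+\Gamma_+^f-r_-\Gamma_-^0)$. Eqs. (8,9) give $W_0\le W_1\le W_f$.

An initial impulse $W_1-W_0$ along $\vec P$ produces an orbit with $\Gamma_+=\Gamma_+^f\in(0,1]$. The vehicle therefore climbs to $r_+$. A second impulse $W_f-W_1$ along $\vec P$ then yields the targeted values of $W$ and $\Gamma_+$, hence those of $h$ and $w$.

> **Result 1.** Every trajectory that reaches the target inside the corridor satisfies $J\ge W_f-W_0$, whatever its thrust profile and steering in three dimensions. If it follows the law (7), with $|\vec k\cdot\vec r|\le b$ and $W_0^2>D_b$, then
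> $$W_f-W_0\ \le\ J\ \le\ \sqrt{W_f^2-D_b}-\sqrt{W_0^2-D_b}. \tag{10}$$
> For a prograde coplanar mission satisfying Eq. (9), the global minimum in the corridor is exactly $W_f-W_0$. It is attained by two impulses following the law (7), and this trajectory ends upwards when $\Gamma_+^f<1$.

The lower bound is also attained by a Hohmann-type transfer that stays in the corridor, with forward tangential impulses at $r_+$ and then at $r_-$. That transfer ends downwards at the perigee, as described in [1].

### 2.3 Thrust Profile

The corridor is now removed, and the profile is optimized within a family. The regime studied is a burn of duration $O(\varepsilon)$ with flight path angles $O(\varepsilon)$, as $\varepsilon\to0$. The velocity increment remains of order one.

**Data.** Take units such that $\mu=r(0)=1$, and take $r_\pm=1$ in Eq. (4), so that $n=1$. Let $(\rho,\varphi,y)$ be cylindrical coordinates about $\vec k$, and $h=\vec k\cdot\vec h$. Fix $0<h_0<h_f<\sqrt2$ with $h_f\ne1$, and real numbers $\sigma_0,\psi,z_p,s_*$. Write

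$$\Delta=h_f-h_0,\qquad \xi=h_f-1,\qquad \zeta_f=\frac{h_f-1}{h_f+1}.$$

The initial state is

$$\rho=1,\quad \varphi=y=0,\quad h=h_0,\quad \dot\rho=\varepsilon(1+h_0)\sigma_0,\quad \dot y=\varepsilon(1+h_0)\psi. \tag{11}$$

The targeted orbit has $h=h_f$ and an apside at the radius $1+\varepsilon^2z_p$. This apside is the perigee if $\xi>0$ and the apogee if $\xi<0$. The targeted plane is

$$y=\rho\tan i\,\sin(\varphi-\Omega),\qquad \tan i=\varepsilon\psi\frac{1+h_f}{h_f},\qquad \Omega=-\varepsilon\frac{\sigma_0+\xi s_*}{1+h_f}. \tag{12}$$

The mission is coplanar when $\psi=0$. Otherwise it includes a plane change of order $\varepsilon$.

**Profiles.** Put $t=\varepsilon s$ and denote $d/ds$ by a prime. A profile is described by the delivered impulse $V(s)$, with $a=V'/\varepsilon$ and $m=m_0e^{-V/v_e}$. Fix $0<c<\min(h_0,\Delta)$. The family $\mathcal F$ is any uniformly closed set of Lipschitz functions on $[0,1/c]$, independent of $\varepsilon$, such that

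$$V(0)=0,\qquad V(1/c)=\Delta+c,\qquad 0\le V'\le1/c,\qquad V'\ge c\ \text{ where }|V-\Delta|<c. \tag{13}$$

It is compact by the Arzelà-Ascoli theorem. Coast arcs are allowed, except near the cut-off. Compact sets of positive linear or bilevel profiles are included, after truncation at $V=\Delta+c$. The truncation discards only trajectories more expensive than those built below.

For $V\in\mathcal F$, define $S$ by $V(S)=\Delta$, and set

$$\bar q=1+h_0+V,\qquad \sigma=\sigma_0+\int_0^s(\bar q-2),\qquad z=\int_0^s\bar q\sigma,\qquad \bar y=\psi\int_0^s\bar q,$$

$$I_j=\int_0^S\sigma^j\,ds-\frac{\sigma_S^{\,j+1}}{(j+1)\xi},\qquad \sigma_S=\sigma(S). \tag{14}$$

These quantities depend continuously on $V$. The function $\varepsilon\sigma$ will be the leading term of the pitch angle. If $\sigma$ is continued affinely along the targeted orbit, it vanishes at the date $I_0$, which is the passage at the apside. Then $I_j$ is the integral of $\sigma^j$ up to that date.

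Since $\bar q=2+\sigma'$, we have

$$Z:=z(S)-\frac{\sigma_S^2}{2\zeta_f}=2I_1-\frac{\sigma_0^2}2 .$$

Let $\mathcal F_*$ be the set of profiles in $\mathcal F$ satisfying

$$Z=z_p,\qquad \psi\,(I_0-s_*)=0. \tag{15}$$

It is assumed to be nonempty. All estimates below are uniform on $\mathcal F$.

**Step 1: a priori estimates.** Put $q=|\vec P|$ and $\vec e=\vec P/q$. The deviation from the law (7) is measured by

$$d^2=\int|\vec u-\vec e|^2\,dV,$$

the integral being taken over the flight.

For $J\le\Delta+c$ the velocity is bounded, so the position stays within $O(\varepsilon)$ of its initial value. We have $|\dot h|\le\rho a$. A trajectory reaching the target therefore has $h\ge h_0-c-O(\varepsilon)>0$, and so $q\ge1/2$.

The cylindrical components of $\vec P$ are $(\dot\rho,\ h/\rho+\rho,\ \dot y)$. In these components Eq. (1) gives

$$q\,\dot{\vec e}=\vec F-(\vec F\cdot\vec e)\vec e+a\vec\delta,\qquad \vec\delta=\vec u-(\vec u\cdot\vec e)\vec e,\qquad \vec F=\Big(\frac{h^2}{\rho^3}-\frac\rho{r^3},\ \big(1-\frac h{\rho^2}\big)\dot\rho,\ -\frac y{r^3}\Big). \tag{16}$$

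Since $\vec F$ is bounded and $\int|\vec\delta|\,dV=O(d)$, it follows that

$$e_\rho,\ e_y=O(\varepsilon+d),\qquad \rho-1,\ y=O(\varepsilon^2+\varepsilon d). \tag{17}$$

Eq. (5) yields the exact identity

$$J=W_f-W_0+\frac{d^2}2-\int\Big(\frac qW-1\Big)\vec u\cdot\vec e\;dV,\qquad q^2-W^2=\frac{(r-1)^2(r+2)}r-y^2. \tag{18}$$

Suppose that $J\le W_f-W_0+O(\varepsilon^4)$. The integrand is $O(\varepsilon^2)$, so $d=O(\varepsilon)$. By Eq. (17) the integrand is then $O(\varepsilon^4)$, so $d=O(\varepsilon^2)$.

**Step 2: expansion of the trajectory.** Consider any flight with $d=O(\varepsilon^2)$ and $h\ge0$, whether or not it reaches the target. By Eq. (17), $\int(1-u_\varphi)\,dV=O(\varepsilon^2)$. Hence $h=\bar q-1+O(\varepsilon^2)$ and $q=\bar q+O(\varepsilon^2)$.

It follows that $F_\rho/q=\bar q-2+O(\varepsilon^2)$, $F_y=O(\varepsilon^2)$ and $\vec F\cdot\vec e=O(\varepsilon)$. Set

$$(\eta_1,\eta_2)(s)=\int_0^s\frac{(\delta_\rho,\delta_y)}{\bar q}\,dV=O(d).$$

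Integration of Eq. (16) gives

$$\begin{aligned}\dot\rho&=\bar q(\varepsilon\sigma+\eta_1)+O(\varepsilon^3),&\qquad \rho&=1+\varepsilon^2z+\varepsilon\int_0^s\bar q\eta_1+O(\varepsilon^4),\\ \dot y&=\bar q(\varepsilon\psi+\eta_2)+O(\varepsilon^3),&\qquad y&=\varepsilon^2\bar y+\varepsilon\int_0^s\bar q\eta_2+O(\varepsilon^4),\end{aligned} \tag{19}$$

and $\varphi=\varepsilon\int_0^s(\bar q-1)+O(\varepsilon^3)$. By Eq. (13), the condition $h=h_f$ is met at a date $s_f=S+O(\varepsilon^2)$.

Three conditions remain. They concern the energy, the plane equation (12) and the time derivative of that equation. The targeted energy is

$$w_f=\tfrac12h_f^2-1+\tfrac12\varepsilon^2\psi^2(1+h_f)^2-\varepsilon^2(h_f^2-1)z_p+O(\varepsilon^4).$$

Insert Eq. (19), divide $w_f-w$ by $h_f^2-1$, and use $\int_0^S(1+h_f-\bar q)=\xi I_0+\sigma_0$. The three residuals are

$$\begin{aligned}R_1&=\varepsilon^2(Z-z_p)+\varepsilon\int_0^{s_f}\bar q\eta_1-\frac\varepsilon{\zeta_f}\big(\sigma_S\eta_1(s_f)+\psi\eta_2(s_f)\big)+O(\varepsilon^4),\\ R_2&=\varepsilon^2\frac{\xi\psi}{h_f}(I_0-s_*)+\varepsilon\int_0^{s_f}\bar q\eta_2+O(\varepsilon^4),\\ R_3&=(1+h_f)\,\eta_2(s_f)+O(\varepsilon^3).\end{aligned} \tag{20}$$

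**Step 3: expansion of the cost.** Let $\zeta=1-2/\bar q$, so that $d\zeta=2\,dV/\bar q^2$. For a flight reaching the target, Eqs. (18,19) give

$$J=W_f-W_0+\frac{d^2}2-\varepsilon^4G+O(\varepsilon^6+\varepsilon^3d),\qquad G=\frac14\int_0^S(3z^2-\bar y^2)\,d\zeta. \tag{21}$$

Since $\bar q\zeta=\sigma'$, we have the two identities

$$(z^2\zeta-z\sigma^2)'=z^2\zeta'-(2+\sigma')\sigma^3,\qquad (\bar y^2\zeta-2\psi\bar y\sigma+2\psi^2z)'=\bar y^2\zeta'.$$

Integrating them, with $\bar y=\psi(2s+\sigma-\sigma_0)$ and $1/\zeta_f=1+2/\xi$, gives

$$\int_0^S z^2d\zeta=\zeta_fZ^2-\frac{\sigma_0^4}4+2I_3,\qquad \int_0^S\bar y^2d\zeta=\psi^2\big[\zeta_f(2I_0-\sigma_0)^2+2Z\big].$$

Thus $G$ is continuous on $\mathcal F$. On $\mathcal F_*$ it equals $G_0+\frac32I_3$, where

$$G_0=\frac34\Big(\zeta_fz_p^2-\frac{\sigma_0^4}4\Big)-\frac{\psi^2}4\big[\zeta_f(2s_*-\sigma_0)^2+2z_p\big]. \tag{22}$$

**Step 4: reaching the target.** Take $V\in\mathcal F_*$ and $\chi=V(\Delta-V)$. For $\lambda\in\mathbb R^3$ with $|\lambda|\le\Lambda$, steer along

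$$\vec e+\varepsilon^3\bar q\,\big(\lambda_1(\Delta-2V),\ 0,\ \lambda_2(\Delta-2V)+\lambda_3\big).$$

For small $\varepsilon$ we have $d\le\varepsilon^2$. Step 2 applies as long as $h\ge0$, and it shows that $h$ stays positive. The value $h_f$ is crossed transversally, at a date depending continuously on $\lambda$. Moreover

$$\eta_1=\varepsilon^3\lambda_1\chi+O(\varepsilon^4),\qquad \eta_2=\varepsilon^3(\lambda_2\chi+\lambda_3V)+O(\varepsilon^4).$$

By Eq. (20), the vector $(R_1/\varepsilon^4,R_2/\varepsilon^4,R_3/\varepsilon^3)$ equals $M\lambda+O(1)$. The matrix $M$ is triangular, with the positive diagonal entries $\int_0^S\bar q\chi$, $\int_0^S\bar q\chi$ and $(1+h_f)\Delta$. The bound on the remainder is independent of $\Lambda$ once $\varepsilon$ is small enough.

For $\Lambda$ large, Brouwer's theorem therefore provides a zero. The target is reached exactly, with $d=O(\varepsilon^3)$ and

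$$J=W_f-W_0-\varepsilon^4\big(G_0+\tfrac32I_3\big)+O(\varepsilon^6). \tag{23}$$

**Step 5: optimality.** By Step 4, Step 1 applies to any sequence of trajectories whose costs are within $o(\varepsilon^4)$ of the infimum. Eq. (20) shows that their profiles satisfy Eq. (15) up to $O(\varepsilon)$. Every limit profile thus belongs to $\mathcal F_*$.

Compare Eq. (21) with Eq. (23), the latter written for a maximizer of $I_3$. This forces $d=o(\varepsilon^2)$, and it forces every limit profile to be a maximizer.

> **Result 2.** Consider the shallow ascent (11,12) and a closed family (13) with $\mathcal F_*$ nonempty. The infimum of $J$ over all profiles of the family, all steering laws and all cut-off dates is
> $$J^*=W_f-W_0-\varepsilon^4\Big(G_0+\frac32\max_{\mathcal F_*}I_3\Big)+o(\varepsilon^4). \tag{24}$$
> Trajectories with $J=J^*+o(\varepsilon^4)$ follow the law (7) up to a root mean square error $d=o(\varepsilon^2)$. Every limit of their profiles maximizes $I_3$ on $\mathcal F_*$. Along the corresponding subsequence, $\dot r(t_f)/\varepsilon$ tends to $(1+h_f)\sigma_S$.

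In the planar case the implicit law of [1] differs from Eq. (7) by $O(\varepsilon^3)$, so it has the same accuracy.

All profiles of $\mathcal F_*$ have the same cost up to $O(\varepsilon^4)$, which accounts for the insensitivity observed numerically in [1]. The best one maximizes the integral of $\sigma^3$ for a given integral of $\sigma$. It favors steep climbs and gentle descents.

### 2.4 Injection Conditions

By Result 2, the direction of the last leg is given by the sign of $\sigma_S$. Take $\psi=0$, and a maximizer of $I_3$ on $\mathcal F_*$ with positive thrust on $[0,S]$. It is called *interior* in either of two cases.

- It is linear, and $\mathcal F$ contains the linear profiles with nearby parameters. We then set $N=2$ and $s_1=0$.
- It is bilevel with distinct levels and a switching date $s_1\in(0,S)$, and $\mathcal F$ contains the bilevel profiles with nearby parameters. We then set $N=1$.

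Let $K$ be a variation of $\sigma$ at fixed $s$. The terms coming from the variation of $S$ cancel in Eq. (14), because $\sigma'(S)=\xi$. Thus

$$\delta I_j=j\int_0^S\sigma^{j-1}K\,ds-\frac{\sigma_S^{\,j}K(S)}\xi,\qquad K'=-v_e\frac{\delta m}m. \tag{25}$$

Vary $(T_1,T_2)$ in the linear case, and $(s_1,T_2)$ in the bilevel case. The variations $K$ vanish before $s_1$ and are spanned by

$$K_j(s)\propto\int_{s_1}^s\frac{(\tau-s_1)^{j-1}}{m(\tau)}\,d\tau,\qquad j=N,\ N+1.$$

Normalize $K_j$ to have mean one on $[s_1,S]$. Let $\langle\cdot\rangle_j$ be the average with this weight, and let $\kappa_j=K_j(S)$. With $L=S-s_1$ and $x=(S-s)/L$, write

$$f=-\frac\sigma{\xi L}=Y+x-\lambda\,p(x),\qquad Y=-\frac{\sigma_S}{\xi L}. \tag{26}$$

Here $\lambda$ is real and $p$ vanishes with its first derivative at $x=0$. Its second derivative is $2m_f/m$ in the bilevel case. In the linear case it is $6[\beta(1-x)+(1-\beta)x]\,m_f/m$ for some $\beta\in[0,1]$.

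At a maximizer, $\delta I_1$ and $\delta I_3$ are linearly dependent. By Eq. (25), this means that the determinant

$$\Pi=(1+\kappa_{N+1}Y)\Big(\langle f^2\rangle_N+\frac{\kappa_NY^3}3\Big)-(1+\kappa_NY)\Big(\langle f^2\rangle_{N+1}+\frac{\kappa_{N+1}Y^3}3\Big) \tag{27}$$

vanishes. Introduce the linear form $\ell(F)=(1+\kappa_{N+1}Y)\langle F\rangle_N-(1+\kappa_NY)\langle F\rangle_{N+1}$. Then $\Pi=A-2\lambda B+\lambda^2C$, with

$$A=\ell\big((Y+x)^2\big)-\frac{\kappa_{N+1}-\kappa_N}3Y^3,\qquad B=\ell\big((Y+x)p\big),\qquad C=\ell(p^2).$$

These are polynomials in $Y$ of degrees at most 3, 2 and 1.

First replace $m_f/m$ by $1$. Then $\kappa_j=j+1$ and

$$\ell(x^k)=\frac{(N+1)!\,k!}{(N+k+2)!}\,\big[k+(N+2)(k+1)Y\big].$$

In the bilevel case $p=x^2$, and

$$A=\frac{1+7Y+15Y^2+10Y^3}{15},\qquad B=\frac{3+16Y+18Y^2}{60},\qquad C=\frac{4+15Y}{105},$$

$$25200\,(AC-B^2)=1+16Y+92Y^2+208Y^3+132Y^4.$$

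In the linear case $p=\beta p_1+(1-\beta)p_2$, with $p_1=3x^2-x^3$ and $p_2=x^3$. Writing $B_i=\ell((Y+x)p_i)$ and $C_{ij}=\ell(p_ip_j)$, we find

$$A=\frac{1+9Y+24Y^2+20Y^3}{30},\qquad B_1=\frac{7+49Y+68Y^2}{140},\qquad B_2=\frac{2+13Y+16Y^2}{140},$$

$$C_{11}=\frac{32+164Y}{420},\qquad C_{12}=\frac{19+92Y}{840},\qquad C_{22}=\frac{3+14Y}{420},$$

$$\begin{aligned}176400\,(AC_{11}-B_1^2)&=7+154Y+1239Y^2+4088Y^3+4304Y^4,\\ 176400\,(AC_{12}-B_1B_2)&=7+140Y+1023Y^2+3104Y^3+3088Y^4,\\ 176400\,(AC_{22}-B_2^2)&=6+106Y+675Y^2+1800Y^3+1616Y^4.\end{aligned}$$

In both cases the four coefficients of $A$ and the five coefficients of $AC-B^2$ are positive, uniformly in $\beta$. They depend continuously on the function $m_f/m$ in the uniform norm. They therefore remain positive when the mass ratio is below some absolute constant $\varrho>1$. Since

$$A\Pi=(A-\lambda B)^2+\lambda^2(AC-B^2),$$

we get $\Pi>0$ for all $Y\ge0$ and all $\lambda$. An interior maximizer must then have $Y<0$.

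Now let the mass ratio be arbitrary, and consider linear profiles with $\sigma_S=0$. They are parametrized by $h_0,h_f,v_e,S$ and the ratio of the final to the initial thrust. These five parameters determine $\sigma_0$ and $z_p=Z$ smoothly.

On each of the connected domains $h_f>1$ and $h_f<1$, the determinant $\Pi$ is analytic in these parameters and positive for large $v_e$. Its zero set has measure zero. So has the image of that set in the five-dimensional space of the data $(h_0,h_f,v_e,\sigma_0,z_p)$.

> **Result 3.** There is an absolute constant $\varrho>1$ such that, for a coplanar shallow ascent with $e^{\Delta/v_e}\le\varrho$, every interior linear or bilevel maximizer satisfies $\xi\sigma_S>0$. For small $\varepsilon$, optimal trajectories whose profiles converge to it **end strictly after the apside: upwards after a perigee, downwards after an apogee.** Without restriction on the mass ratio, the data admitting an interior linear maximizer with $\sigma_S=0$ form a set of measure zero.

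With a plane change, the linear model obeys no injection rule at any mass ratio. Indeed, $\delta I_0=\delta I_1=0$ means $K(S)=0$ and $\int_0^SK=0$. Then $K$ vanishes inside $(0,S)$, so $K'=s(\alpha_1+\alpha_2s)/m$ has two interior zeros and $K=0$. The two conditions (15) thus isolate the profile. Every positive linear profile is a local maximizer for suitable $z_p$ and $s_*$, and the choice of $\sigma_0$ gives $\sigma_S$ any value.

## 3. Application

### 3.1 Geostationary Transfer Orbit

The first case uses the data of [1]. A 10000 kg stage with $v_e=2942$ m/s starts at 150 km altitude, at 5000 m/s, with a flight path angle of 30 deg. The target is a coplanar 300 km × 36000 km orbit. The Earth radius is 6378.137 km and $\mu=398600.5$ km³/s².

For a corridor between the altitudes 150 km and 1000 km, the formulae of §2.2 give

$$n=1.090964\times10^{-3}\ \mathrm{s^{-1}},\quad D=0.6452\ \mathrm{km^2/s^2},\quad W_0=11721.79\ \mathrm{m/s},\quad W_f=17451.65\ \mathrm{m/s}.$$

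The conditions (9) hold, since $\Gamma_-^0=0.9770$, $\Gamma_-^f=1.0034$, $\Gamma_+^f=0.9879$ and $\Gamma_+^0=1.0135$. Table 1 lists the consequences of Result 1.

| Trajectory | $J$ (m/s) | Final mass (kg) |
|---|---|---|
| Global optimum in the corridor, impulses allowed | 5729.9 | 1426.15 |
| Any planar flight reaching the target in the corridor under the law (7) | at most 5739.0 | at least 1421.7 |
| Values reported in [1] | about 5737 | 1422.5 to 1422.7 |

Table 1: Guaranteed performance

Any such flight under the law (7) is thus within 0.31% of the best final mass in the corridor, whatever its thrust profile. The two-impulse optimum applies 2432.5 m/s at 150 km and 3297.4 m/s at 1000 km. It ends upwards, with a flight path angle of 16.4 deg.

### 3.2 Linear Profile Ending Upwards

The second case shows that interior maximizers exist, and gives a counterexample within the model of [1]. Take $\psi=0$, $h_0=0.54$, $h_f=1.35$ and $\sigma_0=0.02$, which is a climbing start below the circular velocity. In the limit $v_e=\infty$, consider

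$$V'=1.44-1.26s,\qquad S=1,\qquad 100\,\sigma=2-46s+72s^2-21s^3,\qquad z_p=Z=-0.0592.$$

By homogeneity we may multiply $\sigma$ and $\xi$ by 100. Then $\sigma_S=7$, $\xi=35$ and $\sigma''(1)=18$, while

$$\int_0^1s^2\sigma^2=\frac{599}{105},\qquad \int_0^1s^3\sigma^2=\frac{439}{105}.$$

With $\nu=128/7$, Eq. (25) shows that $I_3/3-\nu I_1$ is stationary for $K=s^2$ and $K=s^3$. The differential of $I_1$ is nonzero, and its kernel is spanned by $K=3s^2-8s^3$.

Differentiating Eq. (25) along this $K$, with $\delta S=-K'(1)/\sigma''(1)$, gives the second variation

$$2\int_0^1\sigma K^2-\frac{(\sigma_S^2-\nu)K(1)^2}\xi+\frac{(\sigma_S^3/3-\nu\sigma_S)K'(1)^2}{\xi\,\sigma''(1)}=\frac{3041}{140}-\frac{1075}{49}-\frac{246}{35}<0.$$

The profile is therefore a strict local maximizer of $I_3$ under the constraint. Let $\mathcal F$ be a small closed disc of linear thrust parameters around it. For large finite $v_e$, the set $\mathcal F_*$ still has points near the center, because $\delta I_1\neq0$. By continuity all the maximizers are near the center, and they have $\sigma_S>0$.

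For small $\varepsilon$ the OCP on this disc has a solution. To see this, relax $|\vec u|=1$ to $|\vec u|\le1$ with the same mass flow. Filippov's theorem [13] then gives a minimizer, which is time-optimal for its own profile. The PMP gives a nonzero costate $(\vec p_r,\vec p_v)$. The zeros of $\vec p_v$ are isolated, since it solves a linear second order equation. Hence $|\vec u|=1$ almost everywhere.

By Result 2, this solution lies inside the disc and has $\dot r(t_f)>0$. It is a local minimizer of the problem of [1], with strictly positive thrust and no active bound, and it ends upwards away from the apsides.

## 4. Conclusion

Thrusting along the velocity seen from a counter-rotating frame gives an explicit closed-loop law, with a closed-form guarantee inside any altitude corridor thin enough for Eq. (10) to apply. For short shallow ascents, this law describes the optimal steering for every compact family of profiles that reaches the target at leading order, including coast arcs and small plane changes. The choice of the profile reduces to maximizing the integral of the cubed pitch angle.

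A downward injection at the perigee costs little in this regime, but it is not a necessary condition of optimality. For planar shallow ascents with a mass ratio near one, interior linear and bilevel optima end after the apside.

Two questions remain open. The constant $\varrho$ is not evaluated, and the sign in Result 3 is not established at large mass ratios. Results 2 and 3 also exclude long low-thrust arcs, which require a different analysis.

**Acronyms**

| | |
|---|---|
| OCP | Optimal Control Problem |
| PMP | Pontryagin Maximum Principle |
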